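# Sharp thresholds for spurious local minima in the alignment of Gaussian graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian Wigner matrices with correlation $\rho$ can be aligned by minimizing an energy over permutations. The planted permutation is known to become a minimum of this energy at $n\rho^2=4\log n$, both globally and locally under transpositions. We ask where the other local minima lie. For every $\rho\in[0,1]$ there are $(n!)^{3/4+o(1)}$ of them, and we compute their typical number at each macroscopic distance from the truth. Two further thresholds appear. Between $4\log n$ and $10\log n$, spurious local minima occur at all scales. Between $10\log n$ and $12\log n$, a gap opens at intermediate distances. Above $12\log n$, the truth is isolated and attracts every local search started within $n/1000$ errors. In the high-signal regime, the best spurious local minimum matches $(1+o(1))\sqrt{20\,n\log n}/\rho$ vertices correctly.

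The proofs rest on truncated moment computations, and on a selection lemma that finds exact local minima inside any large family of approximate ones.

## Introduction

**Model of Gaussian Wigner matrices.** Let $\pi^*$ be a uniform permutation of $[n]$. Let $A,B$ be symmetric matrices such that the pairs $(A_{ij},B_{\pi^*(i)\pi^*(j)})_{i<j}$ are i.i.d., each made of two standard Gaussians with correlation $\rho=\rho_n\in[0,1]$. This model goes back to [DMWX21]. The MAP estimator of $\pi^*$ minimizes the energy $\sum_{i<j}(B_{\pi(i)\pi(j)}-\rho A_{ij})^2$, or equivalently maximizes the *score*
$$T(\pi)=\sum_{i<j}A_{ij}B_{\pi(i)\pi(j)}.$$
Put $\gamma=n\rho^2/\log n$. Ganassali [Gan20] proved that exact recovery has a sharp threshold at $\gamma=4$. Wu, Xu and Yu [WXY22] obtained this independently, and also ruled out partial recovery below it.

**Local minima.** We call $\pi$ a *local minimum* (of the energy) if $T(\pi\circ(i\,j))\le T(\pi)$ for all $i\ne j$. It is *spurious* if $\pi\neq\pi^*$. These are the points where pairwise exchange, the basic heuristic for quadratic assignment, stops.

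The converse in [Gan20] shows that for $\gamma<4$ some transposition already improves on $\pi^*$. The truth thus becomes a local and a global minimum at the same threshold. This suggests a question: *once the truth is a local minimum, is it the only one in its neighborhood, and how close can the others come?*

**Related work.** Local optima of quadratic assignment have been enumerated on small instances [DVOT11]. For Gaussian alignment, rigorous work has concerned the global optimum [Gan20, WXY22] and convex relaxations, most recently in [MVVW26]. We know of no earlier result on the number or location of its spurious local minima, even for $\rho=0$ or $\rho=1$.

The closest results concern spin systems. Expected numbers of local optima are known for the Sherrington–Kirkpatrick model [ADLO19] and, at a given overlap with the signal, for the spiked tensor model [BMMN19]. Typical numbers for the latter were computed by the replica method in [RBBC19]. Stable states with $o(n)$ exceptional spins are constructed in [DGZ23], and the exceptions are removed in [MSS23] by an isoperimetric inequality. Our counts hold with high probability (w.h.p.) and concern exact local minima.

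### Main results

Let $N_d$ be the number of local minima that differ from $\pi^*$ at exactly $d$ vertices. Set
$$L=\sqrt{n\log n},\qquad \alpha=\frac dn,\qquad q=1-\alpha,\qquad \theta=\frac{\log d}{\log n},\qquad m=\frac{\rho(n-d)}{L}=q\sqrt\gamma .$$

**Theorem 1 (Number of local minima).** *For any sequence $\rho_n\in[0,1]$, w.h.p. there are $(n!)^{3/4+o(1)}$ local minima. All of them have $T\ge(\frac12-o(1))nL$, and all but a vanishing proportion have $T=(\frac12+o(1))nL$.*

For comparison, $T(\pi^*)\sim nL$ at $\gamma=4$. To locate the local minima, define
$$m_c(\alpha,\theta)=\sqrt{2s}+\sqrt{10(1+\alpha)(1-s)},\qquad s=\min(1-\theta,\tfrac16).$$
Thus $m_c(0,\theta)=\sqrt{12}$ for $\theta\le5/6$, and $m_c(\alpha,1)=\sqrt{10(1+\alpha)}$.

**Theorem 2 (Region without local minima).** *Fix $\varepsilon>0$. For any sequence $\rho_n$, w.h.p. $N_d=0$ simultaneously for all $d\ge2$ such that $m\ge m_c(\alpha,\theta)+\varepsilon$.*

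The next two theorems show that this boundary is sharp.

**Theorem 3 (Macroscopic distances).** *Suppose that $d/n\to\alpha\in(0,1]$ and $\rho(n-d)/L\to m<\infty$. Let*
$$\kappa=\begin{cases}\dfrac{m^2}{10(1+\alpha)}&\text{if } m\ge\frac52,\\[2mm] \dfrac{1+(m-2)_+^2}{2(1+\alpha)}&\text{if }\frac1{1+\alpha}\le m\le\frac52,\\[2mm] \dfrac{qr^2}{2}+\dfrac{(1-qr)_+^2}{4\alpha},\quad r=\dfrac{1-m}{\alpha},&\text{if } m\le\frac1{1+\alpha}.\end{cases}$$
*W.h.p., $N_d=n^{(1-\kappa+o(1))d}$ if $\kappa<1$, and $N_d=0$ if $\kappa>1$.*

**Theorem 4 (Short distances).** *Fix $\gamma>4$ and $\theta\in[0,1)$ with $\sqrt\gamma<m_c(0,\theta)$. W.h.p. there is a spurious local minimum with $\Theta(n^\theta)$ errors.*

**Corollary 5 (The thresholds 10 and 12).** *Let $q_\gamma=20/(5+\sqrt{25+20\gamma})$ and fix $\varepsilon>0$. Each of the following holds w.h.p., with $\gamma$, $\theta$ and $\alpha$ fixed in (i) and (ii).*

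1. *If $4<\gamma<10$, there are spurious local minima with $\Theta(n^\theta)$ errors for any $\theta\in[0,1)$, and with $\lfloor\alpha n\rfloor$ errors for any $\alpha\in(0,1]$.*
2. *If $10<\gamma<12$, let $\theta_\gamma\in(\frac56,1)$ solve $m_c(0,\theta_\gamma)=\sqrt\gamma$. The conclusion of (i) holds for $\theta<\theta_\gamma$ and for $\alpha>1-q_\gamma$. No local minimum has between $n^{\theta_\gamma+\varepsilon}$ and $(1-q_\gamma-\varepsilon)n$ errors.*
3. *If $\gamma=\gamma_n\ge12+\varepsilon$, the largest number of correct vertices in a spurious local minimum is $(1+o(1))q_\gamma n$. Every maximal sequence of improving transpositions started with at most $n/1000$ errors ends at $\pi^*$.*

At $\gamma=12$, the distance to the nearest spurious local minimum therefore jumps from $O(1)$ to $(1-q_{12})n\approx0.06\,n$. As $\gamma\to\infty$, we have $q_\gamma n\sim\sqrt{20\,n\log n}/\rho$.

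**Computational meaning.** Pairwise exchange reliably corrects a nearly perfect alignment only at three times the information-theoretic threshold. This is a limitation of local search and does not imply hardness: Theorem 1 also holds at $\rho=1$, where alignment is easy.

**Origin of the constants.** Each misplaced vertex can be corrected by one swap, whose mean gain is $mL$. Summed along a cycle, these gains have variance $(4+1+1)n$ per vertex. Each vertex brings entropy $\log n$, which gives the condition $m^2=12$.

One of these six units depends only on *which* vertices are misplaced. When $d=n^{1-o(1)}$, there are too few such sets to exploit it, and 12 becomes 10. When almost all vertices are misplaced, each edge is seen from both ends, and 10 becomes 20.

### Paper organization

Section 1 introduces local fields and their covariances. Section 2 contains the upper bounds. Section 3 proves the lower bounds in Theorems 1 and 3, and Section 4 proves Theorem 4. Appendix A contains three auxiliary proofs, including that of Corollary 5.

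Combining a weak second moment bound with concentration is an idea of Frieze [Fri90], also used in [DGZ23, MSS23]. The main new tool is Lemma 11. Its proof draws on the mistake trees of Littlestone [Lit88] and on greedy sign selection, as in online vector balancing [BS20].

## 1. Preliminaries

### 1.1 Definitions and notations

We take $\pi^*=\mathrm{id}$ and write $B=\rho A+\sqrt{1-\rho^2}H$, where $H$ is an independent copy of $A$. The score ignores diagonal entries, so we give $A$ and $H$ independent $\mathcal N(0,2)$ diagonals. Let $\xi$ be the standard Gaussian vector of all normalized independent entries of $A$ and $H$.

We write $\bar Z=Z-\mathbb EZ$ and $\tau=\sqrt{\log n/n}$, so that $\tau n=L$ and $\tau L=\log n$. Positive constants $c,C$ may change from line to line.

Let $\mathcal A$ be the event that $A$ and $B$ have operator norms at most $3\sqrt n$ and entries at most $3\sqrt{\log n}$ in absolute value. It holds w.h.p., and the norm bounds fail with probability at most $e^{-cn}$. For this and other standard Gaussian facts, see [Led01, Ver18].

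For a permutation $\sigma$, we write $\sigma i=\sigma(i)$. Let $D$ and $F$ be its sets of unfixed and fixed points, of sizes $d$ and $f$. Its matrix $\Pi=(\mathbf 1_{j=\sigma i})_{ij}$ splits as $\Pi=P+I_F$, where $I_U$ is the coordinate projection on $U$. Matrix units are denoted $E_{ij}$.

Passing to subsequences, we may assume that $\alpha,\theta,m,\rho$ converge, and we use the same letters for the limits. If $m<\infty$, then $\rho f=O(L)$. In that case $\rho^2f=o(n)$, and either $\rho\to0$ or $\alpha=\theta=1$.

### 1.2 Local fields

The *field* of $\sigma$ is the matrix $W=W^\sigma=A\Pi B$, with entries $W_{ij}=\sum_kA_{ik}B_{j,\sigma k}$. Set
$$h_i=W_{i,\sigma i},\qquad \Xi_{ij}=W_{i,\sigma j}+W_{j,\sigma i},\qquad \Gamma_{ij}=\Xi_{ij}-h_i-h_j .$$
We have $\Gamma_{ij}=\sum_k(A_{ik}-A_{jk})(B_{\sigma j,\sigma k}-B_{\sigma i,\sigma k})$. The gain of the swap $(i\,j)$ is the same sum without the terms $k=i,j$. Hence, on $\mathcal A$ and uniformly in $\sigma$,
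$$T(\sigma\circ(i\,j))-T(\sigma)=\Gamma_{ij}+O(\log n),\qquad 2T(\sigma)=\sum_ih_i+O(n\log n).\tag{1}$$

### 1.3 Covariance structure

For $n\times n$ matrices $X,Y$, let
$$Q(X,Y)=\sum_{i,j,k,l}X_{ij}Y_{kl}A_{ik}B_{jl}=\operatorname{tr}(X^TAYB).$$
This is symmetric in $X,Y$, and $W_{ij}=Q(E_{ij},\Pi)$.

**Lemma 6.** *Let $X,Y,X',Y'$ be $0/1$ matrices with at most one $1$ in each row and column. Then $\mathbb EQ(X,Y)=\rho\operatorname{tr}X\operatorname{tr}Y+\rho\operatorname{tr}(XY)$, and*
$$\begin{aligned}\operatorname{Cov}(Q(X,Y),Q(X',Y'))={}&\langle X,X'\rangle\langle Y,Y'\rangle+\langle X,Y'\rangle\langle Y,X'\rangle\\&+\rho^2\big(\langle X^T,X'\rangle\langle Y^T,Y'\rangle+\langle X^T,Y'\rangle\langle Y^T,X'\rangle\big)+e.\end{aligned}$$
*Here $0\le e\le4k$, where $k$ is the smallest number of ones among the four matrices.*

*Proof.* Apply Wick's formula with $\mathbb EA_{ik}A_{jl}=\delta_{ij}\delta_{kl}+\delta_{il}\delta_{kj}$. Four of the eight resulting terms are displayed. Up to a factor $\rho^2$, each of the others is the trace of a product of the four matrices or their transposes. ∎

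A *bounded form* is a variable $Z=\xi^TM\xi+\langle w,\xi\rangle$ with $M$ symmetric and $\|M\|_{\rm op}=O(1)$. Since $|Q(X,Y)|\le2\|X\|_{\rm op}\|Y\|_{\rm op}\|\xi\|^2$, all the statistics $Q$ below are bounded forms.

**Lemma 7.** *Let $Z$ be a bounded form and let $|t|$ be small.*

1. *$\log\mathbb Ee^{t\bar Z}=\frac{t^2}2\operatorname{Var}Z\,(1+O(|t|))$.*
2. *Let $Z'$ be another bounded form, and suppose neither has a linear part. Under the law with density proportional to $e^{tZ'}$, the variable $Z$ is a bounded form in a standard Gaussian vector. Its mean is $\mathbb EZ+t\operatorname{Cov}(Z,Z')+O(t^2\operatorname{rank}M)$ and its variance is $(1+O(|t|))\operatorname{Var}Z$.*

*Proof.* Diagonalize $M$, with eigenvalues $\mu_k$. The left side of (i) equals
$$\sum_k\Big[-\tfrac12\log(1-2t\mu_k)-t\mu_k+\frac{t^2w_k^2}{2(1-2t\mu_k)}\Big],$$
and we expand it. In (ii), $\xi$ has covariance $(I-2tM')^{-1}=I+2tM'+O(t^2)$, and $\operatorname{Cov}(Z,Z')=2\operatorname{tr}(MM')$. ∎

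Taking $t=x\tau/v$ gives, for fixed $x,v>0$ and any $d\ge1$,
$$\operatorname{Var}Z\le(v+o(1))dn\quad\Longrightarrow\quad\mathbb P(\pm\bar Z\ge x\,dL)\le n^{-(x^2/2v-o(1))d}.\tag{2}$$
For $d=1$, the inequality $u_+^2\le2t^{-2}e^{tu}$ also gives
$$\mathbb E(\pm\bar Z-xL)_+^2\le n^{1-x^2/2v+o(1)}.\tag{3}$$

## 2. Upper bounds: first moment method

### 2.1 Two obstructions to local minimality

The first obstruction comes from swaps between typical vertices. It is proved in Appendix A.1.

**Lemma 8.** *Fix $\varepsilon>0$. The following hold w.h.p.*

1. *For all $\sigma$ and all $U$ with $|U|\le\varepsilon n$, we have $|\sum_{i\in U}\bar h_i|\le5\sqrt\varepsilon\,nL$.*
2. *For every local minimum and all $U\subset[n]$, we have $\sum_{i\in U}h_i\ge(|U|-\varepsilon n)L$.*

The second obstruction comes from the swaps $(i\ \sigma i)$, each of which corrects a vertex. Put
$$U_0=Q(I_D,I_F),\quad U_1=Q(P,P),\quad U_2=Q(P,I_F),\quad U_3=-Q(P^2,\Pi)-Q(I_D,P).$$
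Then $\sum_{i\in D}h_i=U_1+U_2$ and $\sum_{i\in F}h_i=U_2+Q(I_F,I_F)$. Also $\sum_{i\in D}\Gamma_{i,\sigma i}=Q(P^2+I_D-2P,\Pi)$. So on $\mathcal A$, every local minimum satisfies
$$2U_1+2U_2+U_3\ge U_0-O(d\log n),\qquad\text{where }\mathbb EU_0=\rho fd.\tag{4}$$

### 2.2 Counting permutations with a large linear statistic

For constants $p,r,z\ge0$, define
$$Q_\sigma=\tfrac p2U_1+rU_2+zU_3,\qquad \kappa(p,r,z)=\tfrac12\big(\tfrac\alpha2p^2+qr^2+(1+\alpha)z^2\big).$$

**Lemma 9.** *Suppose that $m<\infty$, $0\le b\le z$ and $5(1+\alpha)z^2\le\min(zm,2)$. If $\alpha=1$, suppose also that $p\le\max(1,4z)$. For fixed $y$, the expected number of permutations with $d$ unfixed points and $Q_\sigma-b\bar U_0\ge y\,dL$ is at most*
$$n^{(1+\kappa(p,r,z)+qb^2/2-y+o(1))d}.$$

*Proof.* Let $d_2$ and $d_3$ be the numbers of vertices in 2-cycles and 3-cycles. At most $(3en)^dd^{-d_2/2-d_3/3}$ permutations have given values of $d,d_2,d_3$.

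Write $Q_\sigma-bU_0=Q(X,P)+Q(Y,I_F)$, with $X=\frac p2P-z(I_D+P^2)$ and $Y=rP-zP^2-bI_D$. Then
$$\|X\|_F^2=\tfrac{p^2}4d+2z^2(d+d_2),\qquad\|Y\|_F^2=(r^2+z^2+b^2)d+2zb\,d_2,$$
$$\langle X,P\rangle=\tfrac p2d,\qquad\langle X^T,P\rangle=\tfrac p2d_2-zd_3,\qquad\langle P^T,P\rangle=d_2.$$
By Lemma 6, $\mathbb EQ_\sigma=-zmd_2L+o(dL)$. Using $|\langle X^T,X\rangle|\le\|X\|_F^2$, $\rho^2f=o(n)$ and $b\le z$, the same lemma gives
$$\frac{\operatorname{Var}(Q_\sigma-bU_0)}{2n}\le\Big(\kappa(p,r,z)+\frac{qb^2}2+o(1)\Big)d+z^2d_2+\rho^2\Big[\Big(\frac{p^2}4+2z^2\Big)d_2+\frac{z^2}2d_3\Big].$$

Apply the Chernoff bound with $t=\tau$ and sum over permutations. Besides the claimed terms, the exponent of $n$ contains
$$d_2\Big[z^2+\rho^2\Big(\frac{p^2}4+2z^2\Big)-zm-\frac\theta2\Big]+d_3\Big[\frac{\rho^2z^2}2-\frac\theta3\Big].$$
If $\rho\to0$, both brackets are at most $o(1)$. Otherwise $\alpha=\theta=1$. Then $p^2/4\le\frac14+4z^2$, $zm\ge10z^2$ and $z^2\le\frac15$, so both brackets are negative. ∎

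### 2.3 Proof of Theorem 2

It suffices to prove $\mathbb P(N_d>0,\mathcal A)\le n^{-cd}$ along every convergent sequence satisfying the hypothesis. By compactness $c$ can then be taken uniform, and we sum over $d\ge2$.

If $m\to\infty$, the variable $\sum_{i\in D}\Gamma_{i,\sigma i}$ has mean at least $(m-o(1))dL$ and variance $O(dn)$. We conclude by (2) and a union bound over at most $n^d$ permutations.

Now let $m<\infty$, and choose
$$z=\sqrt{\frac{2(1-s)}{5(1+\alpha)}},\qquad r=2z,\qquad p=4z,\qquad b=\sqrt{2s}.$$
Since $s>0$ forces $\alpha=0$, we have $b\le z$ and $\kappa(p,r,z)+qb^2/2=1$. Moreover $m_c=b+5(1+\alpha)z$, so Lemma 9 applies.

The variable $U_0$ depends only on $D$, which has $n^{(1-\theta+o(1))d}$ possible values. Its variance is at most $(1+o(1))dn$. By (2), outside an event of probability $n^{-cd}$, all sets $D$ satisfy
$$\bar U_0\ge-\big(\sqrt{2(1-\theta)}+\varepsilon/2\big)dL.$$
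Either $b=z$ or $b=\sqrt{2(1-\theta)}$. In both cases, (4) shows that a local minimum satisfies
$$\frac{Q_\sigma-b\bar U_0}{dL}\ge zm-(z-b)\Big(b+\frac\varepsilon2\Big)-o(1)\ge2+\frac{z\varepsilon}2-o(1).$$
Here we used $zm_c-(z-b)b=2$. By Lemma 9, the expected number of such permutations is at most $n^{-cd}$. ∎

### 2.4 Upper bounds in Theorems 3 and 1

For Theorem 3, choose the parameters as follows.

| Range | $p$ | $r$ | $z$ |
|---|---|---|---|
| $m\ge\frac52$ | $4z$ | $2z$ | $\frac m{5(1+\alpha)}$ |
| $\frac1{1+\alpha}\le m\le\frac52$ | $2r$ | $\frac1{1+\alpha}$ | $\frac{(m-2)_+}{1+\alpha}$ |
| $m\le\frac1{1+\alpha}$ | $\frac{(1-qr)_+}\alpha$ | $\frac{1-m}\alpha$ | $0$ |

In each row $\kappa(p,r,z)=\kappa$, and
$$h_D:=\alpha p+qr\ge1,\qquad h_F:=m+\alpha r\ge1,\qquad 2h_D+(1+\alpha)z\ge m.\tag{5}$$
Put $\beta_1=p/2-2z$ and $\beta_2=r-p/2$. The numbers $\beta_1,\beta_2,z$ are nonnegative, and each vanishes unless the corresponding inequality in (5) is an equality. Furthermore
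$$Q_\sigma=\beta_1(U_1+U_2)+\beta_2U_2+z(2U_1+2U_2+U_3).$$

By (2), w.h.p. both $U_0$ and $Q(I_F,I_F)$ are within $o(nL)$ of their means, for all $2^n$ sets $D$. By Lemma 8(ii) and (4), every local minimum then satisfies, up to errors $o(dL)$,
$$U_1+U_2\ge dL,\qquad U_2\ge\frac{q(1-m)}\alpha dL,\qquad 2U_1+2U_2+U_3\ge m\,dL.$$
The point $(U_1,U_2,U_3)=(\alpha p,\,qr,\,(1+\alpha)z)\,dL$ attains equality in each of these whose coefficient is positive. At that point $Q_\sigma=2\kappa dL$. Hence every local minimum has $Q_\sigma\ge(2\kappa-o(1))dL$.

Lemma 9 with $b=0$ and Markov's inequality give $N_d\le n^{(1-\kappa+o(1))d}$. The hypotheses of the lemma hold except in the first row with $\kappa>1$, and Theorem 2 covers that case.

For Theorem 1, at most $n^{n/2}$ permutations have $d\le n/2$, and Theorem 2 excludes $m\ge5$. For the remaining $d$, take $r=1/(1+\alpha)$, $p=2r$ and $z=b=0$. By Lemma 9, the expected number of permutations with $U_1+U_2\ge(1+x)dL$ is at most $n^{(1-r/2-rx+o(1))d}$.

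The function $\alpha(1-r/2)$ is strictly increasing in $\alpha$ and equals $3/4$ at $\alpha=1$. With Lemma 8(ii), this bounds the number of local minima by $n^{(3/4+o(1))n}$. It also shows that at most $n^{(3/4-c)n}$ of them have $d\le(1-\varepsilon)n$ or $U_1+U_2\ge(1+\varepsilon)dL$. The others have $2T\le(1+O(\sqrt\varepsilon))nL$, by (1) and Lemma 8(i) applied to $F$. Finally, Lemma 8(ii) gives $2T\ge(1-o(1))nL$ for every local minimum.

Theorem 1 now follows from the lower bound in Theorem 3 at $d=n$, where $m=0$ and $\kappa=1/4$.

## 3. Lower bound: second moment method and selection

Assume the setting of Theorem 3 with $\kappa<1$. Take $(p,r,z)$ from the table, and increase $p$ and $r$ slightly so that the inequalities (5) become strict. In this section $\kappa$ denotes the resulting value $\kappa(p,r,z)<1$, which can be made arbitrarily close to the original one. Fix $\varepsilon>0$ such that
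$$h_D,h_F\ge1+3\varepsilon,\qquad 2h_D+(1+\alpha)z\ge m+6\varepsilon,\qquad\kappa+3\varepsilon<1.$$
Fix $D$, and let $\mathcal C$ be the set of the $(d-1)!$ permutations that fix $F$ and form a single cycle on $D$.

### 3.1 Approximate local minima

Call $\sigma$ *$c$-stable* if there is $\lambda\in\mathbb R_+^n$ with $\|\lambda\|_2\le n^{1-c}$ and
$$\Gamma_{ij}\le-\varepsilon L+\lambda_i+\lambda_j\qquad\text{for all }i\ne j.$$

**Proposition 10.** *For some $c>0$, w.h.p. at least $n^{(1-\kappa-o(1))d}$ elements of $\mathcal C$ are $c$-stable.*

*Proof.* **Step 1: the tilted law.** For $\sigma\in\mathcal C$, write
$$Q_\sigma=Q(P,R)-zQ(P^2,\Pi),\qquad R=\tfrac p2P+rI_F-zI_D.$$
Let $\mathbb P_\sigma$ have density proportional to $e^{\tau Q_\sigma}$. Since $\sigma$ has no short cycle on $D$, Lemma 6 gives
$$\operatorname{Cov}(W_{ij},Q_\sigma)=\big(\tfrac p2d+rf\big)P_{ij}+dR_{ij}-zn(P^2)_{ij}+o(n).$$
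Each $W_{ij}$ has rank $O(n)$. So Lemma 7(ii) gives, entrywise and uniformly,
$$\mathbb E_\sigma W=L\big[h_DP+h_FI_F+(m-\alpha z)I_D-zP^2+o(1)\big].$$

If $j\ne\sigma^{\pm1}i$, then $\Xi_{ij}$ has tilted mean $o(L)$ and variance $(2+o(1))n$; set $x_{ij}=2+2\varepsilon$. If $j=\sigma^{\pm1}i$, it has tilted mean $(m-(1+\alpha)z+o(1))L$ and variance $O(n)$; set $x_{ij}=m-(1+\alpha)z+\varepsilon$. Let $h^*_i$ be $h_D$ for $i\in D$ and $h_F$ for $i\in F$. Define
$$\lambda_i=\big((h_i^*-\varepsilon)L-h_i\big)_++\max_{j\ne i}\,(\Xi_{ij}-x_{ij}L)_+ .$$
Then $\Gamma_{ij}\le-\varepsilon L+\lambda_i+\lambda_j$ for all $i\ne j$. By (3),
$$\mathbb E_\sigma\|\lambda\|^2\le n^{3-(1+\varepsilon)^2+o(1)}+n^{2-c}.$$
So for $c$ small enough, $\sigma$ is $c$-stable w.h.p. under $\mathbb P_\sigma$.

**Step 2: truncation.** For $J\subset D$, let
$$Q_{\sigma,J}=Q(PI_J,R)-zQ(P^2I_J,\Pi)=\sum_{j\in J}Q_{\sigma,j}.$$
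Lemma 6 gives
$$\operatorname{Var}Q_{\sigma,J}=|J|\big(\|R\|_F^2+z^2n\big)+\tfrac{p^2}4|J|^2+O(n).$$
Let $v=\operatorname{Var}Q_\sigma$ and $K=\tau^2v/2=(\kappa+o(1))d\log n$. The last formula is convex in $|J|$. Together with cyclic symmetry, this yields
$$\operatorname{Var}Q_{\sigma,J}\le\frac{|J|}dv+O(n),\qquad\operatorname{Cov}(Q_{\sigma,j},Q_\sigma)=\frac vd.\tag{6}$$

Let $\mathcal E_\sigma$ be the event that $\sigma$ is $c$-stable and that
$$|\tau\bar Q_\sigma-2K|\le n^{2/3},\qquad\sum_{j\in D}\Big(\tau\bar Q_{\sigma,j}-\frac{2K}d-\varepsilon\log n\Big)_+\le n^{1-c}.$$
Here the bars denote centering under $\mathbb P$. Under $\mathbb P_\sigma$, each $\tau\bar Q_{\sigma,j}$ has mean $2K/d+O(\tau\log n)$ and variance $O(\log n)$, while $\tau\bar Q_\sigma$ has variance $O(n\log n)$. By Chebyshev's inequality and (3), $\mathbb P_\sigma(\mathcal E_\sigma)\to1$ for a small enough $c\le1/3$. Undoing the tilt with Lemma 7(i),
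$$\mathbb P(\mathcal E_\sigma)\ge\exp\big(-K-O(n^{2/3})\big).\tag{7}$$

**Step 3: pairs.** Write $\sigma'\in\mathcal C$ as the cycle $(x_1\,\dots\,x_d)$, with $x_1=\min D$. Let $J$ consist of $x_1$, $x_2$, and those $x_t$ with $t\ge3$ that equal $\sigma^ax_{t-1}$ or $\sigma^ax_{t-2}$ for some $|a|\le2$.

If $x_t\notin J$, then $E_{x_{t-1}x_t}$, $E_{x_{t-2}x_t}$ and their transposes are orthogonal to $I_F,I_D,P,P^2$. Hence $\operatorname{Cov}(Q_{\sigma',x_t},Q_\sigma)=O(1)$. By (6), the form $Z=Q_\sigma+Q_{\sigma',D\setminus J}$ has variance at most $(2-|J|/d)v+O(n)$.

On $\mathcal E_\sigma\cap\mathcal E_{\sigma'}$ we have
$$\tau\bar Z\ge4K-|J|(2K/d+\varepsilon\log n)-3n^{1-c}.$$
With $w=n^{\kappa+2\varepsilon}\le n^{1-\varepsilon}$, the Chernoff bound gives
$$\mathbb P(\mathcal E_\sigma\cap\mathcal E_{\sigma'})\le\exp\big(-2K+O(n^{1-c})\big)\,w^{|J|}.$$

Take $\sigma'$ uniform in $\mathcal C$ and reveal the $x_t$ in order. Given the past, $x_t\in J$ with probability at most $10/(d-t+1)$. So the average of $w^{|J|}$ is at most $w^2\exp(10w(1+\log d))$.

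Let $\mathcal N=\sum_{\sigma\in\mathcal C}\mathbf 1_{\mathcal E_\sigma}$. By (7) and the Paley–Zygmund inequality, there is $c'>0$ such that the event $\mathcal E=\{\mathcal N\ge\mathbb E\mathcal N/2\}$ has probability at least $\exp(-n^{1-c'})$. Also $\mathbb E\mathcal N\ge n^{(1-\kappa-o(1))d}$.

**Step 4: concentration.** Gaussian measure satisfies $\mathbb P(\mathcal E)\,\mathbb P(\operatorname{dist}(\xi,\mathcal E)>t)\le e^{-t^2/4}$. So w.h.p. $\xi$ is within $3n^{(1-c')/2}$ of a point of $\mathcal E$.

On $\mathcal A$, moving from that point to $\xi$ changes each field $A\Pi B$ by a matrix $\Delta$ with $\|\Delta\|_F=O(n^{1-c'/2})$. Adding twice the norm of the $i$-th row of $\Delta$ to $\lambda_i$ restores the stability inequalities. Decreasing $c$ completes the proof. ∎

### 3.2 From approximate to exact local minima

We now spend a negligible part of the entropy, and of the randomness, to remove the defects $\lambda$.

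**Lemma 11 (Selection).** *Let $c\in(0,\frac12)$, $\eta=1/\log n$ and $\rho f=O(L)$. Let $A',B'$ be deterministic symmetric matrices of operator norm at most $3\sqrt n$. Let $\mathcal G\subset\mathcal C$ be a deterministic family of at least $e^{5n}$ permutations that are $c$-stable for $(A',B')$. Set*
$$(A,B)=\sqrt{1-\eta}\,(A',B')+\sqrt\eta\,(A'',B''),$$
*where $(A'',B'')$ is drawn from the model. With probability $1-o(1)$, uniformly in these data, some $\sigma\in\mathcal G$ has $\Gamma_{ij}\le-\varepsilon L/4$ for all $i\ne j$.*

*Proof.* **Step 1: reduction.** For each $\sigma$, replace $\lambda_i$ by $0$ if $\lambda_i\le\varepsilon L/4$, and by $\lceil\lambda_i\rceil$ otherwise. The margin is now $\varepsilon L/2$, and $\|\lambda\|\le2n^{1-c}$. The support $S$ of $\lambda$ has size at most $n^{1-2c}$. Put $S^+=S\cup\sigma(S)$.

Also choose a 5-coloring $\chi$ of $D$ in which $x,\sigma x,\sigma^2x$ always have distinct colors. This is possible because the constraint graph has degree 4.

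By pigeonhole, we may assume that the following are common to the whole family: $\lambda$, the set $S^+$, the restrictions of $\sigma$ and $\sigma^{-1}$ to $S^+$, and the functions $\chi$, $\chi\circ\sigma$, $\chi\circ\sigma^2$. This costs a factor $125^ne^{o(n)}$. At least $n^{9u}$ permutations remain, where $u=\lceil n^{1-c/2}\rceil$. If $S=\emptyset$, we take $u=0$ instead.

**Step 2: a binary tree.** In any family of at least two permutations, some vertex $l$ has two images $k\ne k'$ that each have frequency at least $1/(2n^2)$. Otherwise each vertex would have an image of frequency above $1-1/(2n)$, and a single permutation would make up more than half of the family.

Form the two subfamilies $\{\sigma l=k\}$ and $\{\sigma l=k'\}$. In each, use pigeonhole to fix $\sigma$ and $\sigma^{-1}$ on $\{l,k,k'\}$. Each child keeps at least a fraction $n^{-9}$ of its parent. Iterating gives a complete binary tree of depth $u$, and we keep one permutation at each leaf.

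The values $\sigma l$, $\sigma^{-1}k$ and $\sigma^{-1}k'$ are not constant at the node that uses them. Hence the triples along a branch are disjoint from each other and from $S^+$. The vertices $k,k'$ have the same color, and $l$ has a second color. For every $\sigma$ in the family, both $\sigma k$ and $\sigma k'$ have a third color. So for a leaf $\sigma$ below this node,
$$x\text{ and }\sigma x\text{ both belong to }\{l,k,k'\}\text{ only when }x=l.\tag{8}$$

**Step 3: choosing a leaf.** Starting from the root, compute at each node
$$\zeta=\sum_{i\in S}\lambda_iy_i,\qquad y_i=A''_{il}\,\big(B''_{\sigma i,k}-B''_{\sigma i,k'}\big).$$
Move to the child $\{\sigma l=k\}$ if $\zeta>0$, and to the other child otherwise. Condition on the leaf $\sigma$ that is reached, and name the vertices so that $\sigma l=k$ at each node of its branch.

Group the edges between each triple and $S^+$ into a *block*. Every other edge or loop forms a block by itself. The weights of different blocks remain independent. Each of the $u$ large blocks is conditioned on an event $\{\zeta>0\}$ of probability $1/2$. The law of each block is invariant under changing all its signs.

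**Step 4: the field at this leaf.** Fix $(i,j)$ and consider $W''_{ij}=\sum_xA''_{ix}B''_{j,\sigma x}$. If $i$ or $j$ lies in a triple, remove the conditioning on that block and split it into single edges. This costs at most a factor 4 in upper bounds on probabilities.

Each term now involves at most two blocks, and each block enters at most six terms. The terms thus fall into 11 classes of independent, uniformly subexponential variables. By Bernstein's inequality, $W''_{ij}$ is within $O(L)$ of its mean with probability $1-O(n^{-4})$.

A term whose two edges lie in different blocks has mean zero. At most $f+1$ terms use the same edge twice, and they contribute $O(L)$. By (8), the only other terms are $A''_{il}B''_{jk}$ with $i,j\in S^+$, one for each triple.

Before conditioning, the variables $A''_{xl},B''_{xk},B''_{xk'}$ for $x\in S^+$ are independent standard Gaussians. If $i\notin S$, the term has mean zero. If $i\in S$ and $j\neq\sigma i$, changing the signs of the three variables in $y_i$ preserves $\zeta$ and negates the term, so its mean is again zero. If $i\in S$ and $j=\sigma i$, its mean is
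$$\tfrac12\mathbb E[y_i\operatorname{sign}\zeta]=\tfrac12\mathbb E\big[|y_i|\,\mathbf 1\{|\zeta-\lambda_iy_i|<\lambda_i|y_i|\}\big]\ge c_0\frac{\lambda_i}{\|\lambda\|}$$
for an absolute constant $c_0>0$. Indeed, $\zeta-\lambda_iy_i$ is symmetric and independent of $y_i$. Given $A''$, it is a centered Gaussian, whose variance is at most $4\|\lambda\|^2$ with probability at least $1/2$.

Hence w.h.p. $W''_{i,\sigma i}\ge c_0u\lambda_i/\|\lambda\|-O(L)$ for $i\in S$, and all other entries of $W''$ are $O(L)$. The entries of $A'\Pi B''$ and $A''\Pi B'$ are sums of centered subgaussian terms with the same bounded dependence, so they are $O(L)$ as well. Altogether,
$$\Gamma_{ij}\le-(1-\eta)\frac{\varepsilon L}2+(\lambda_i+\lambda_j)\Big(1-\frac{c_0\eta u}{\|\lambda\|}\Big)+O(\sqrt\eta\,L),$$
where the middle term is absent if $S=\emptyset$. Since $\eta u/\|\lambda\|\to\infty$, this is at most $-\varepsilon L/4$. ∎

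*End of the proof of Theorem 3.* Generate $(A,B)$ as in Lemma 11, with $(A',B')$ an independent sample of the model. Apply Proposition 10 to $(A',B')$, and split its stable permutations into groups of size $\lceil e^{5n}\rceil$. By Lemma 11 and Markov's inequality, w.h.p. at least half of the groups contain a permutation with all $\Gamma_{ij}\le-\varepsilon L/4$. By (1), these are local minima. Thus $N_d\ge n^{(1-\kappa-o(1))d}$, and we let the perturbation of $p$ and $r$ tend to zero. ∎

## 4. Local minima near the planted permutation

We now prove Theorem 4. Put $\mu=\sqrt\gamma>2$. Choose $s'>0$ slightly below $s$, and set $\nu=1-s'>\max(\theta,5/6)$. For a small $\delta<\min(\nu-\frac56,\frac1{100})$, set
$$b=\sqrt{2s'},\qquad z=\sqrt{2(\nu-\delta)/5}.$$
These can be chosen so that $b+5z>\mu$. Note that $2z>1.15$. Fix an odd integer $\ell\ge3/\delta$. The local minimum will be a product of $\ell$-cycles.

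### 4.1 Reduction to independent entries

Fix disjoint sets $V_t$, $t\in\mathbb Z/\ell$, each of size $\lfloor n/\log n\rfloor$, and let $V$ be their union. A subscript $\circ$ denotes the $V\times V^c$ block of a matrix. Set
$$O=(A_\circ A_\circ^T)^{-1/2}A_\circ,\qquad G=OH_\circ^T,\qquad g=G/\sqrt{\log n}.$$
The rows of $O$ are orthonormal, so $G$ has i.i.d. standard Gaussian entries.

W.h.p. all singular values of $A_\circ$ are $(1+o(1))\sqrt n$, and the $V\times V$ block of $A$ has norm $o(\sqrt n)$. Given $A$, the difference $(AH)_{xy}-\sqrt nG_{xy}$ is then a centered Gaussian of variance $o(n)$. Also $\rho(A^2)_{xy}=\mu L\mathbf 1_{x=y}+o(L)$. So w.h.p., uniformly in $x,y\in V$,
$$W^{\rm id}_{xy}=\big(g_{xy}+\mu\mathbf 1_{x=y}+o(1)\big)L.\tag{9}$$

The following lemma is proved in Appendix A.2.

**Lemma 12.** *Let $\sigma_0$ be a measurable function of $G$ that moves only vertices of $V$, and at most $O(n^\theta)$ of them. W.h.p., $\max_{i,j}|W^{\sigma_0}_{ij}-W^{\rm id}_{ij}|=o(L)$.*

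### 4.2 Choosing the cycles

Let $V'_t=\{x\in V_t:g_{xx}\le-b\}$. W.h.p. these sets have size $(1+o(1))N$, where $N=n^{\nu+o(1)}$ is their common mean size.

Call $(x,y)\in V'_t\times V'_{t+1}$ *heavy* if $g_{xy}\ge2z$. Call $(x,y)\in V'_t\times V'_{t+2}$ *light* if $g_{xy}\le-z$. Given the diagonal of $G$, these events are independent, with probabilities $p_1=n^{-2z^2+o(1)}$ and $p_2=n^{-z^2/2+o(1)}$. Thus $Np_1p_2=n^{\delta+o(1)}$.

A cycle $(x_t)_{t\in\mathbb Z/\ell}$ with $x_t\in V'_t$ is *good* if all pairs $(x_t,x_{t+1})$ are heavy and all pairs $(x_t,x_{t+2})$ are light. We claim that w.h.p. every choice of subsets of the $V'_t$, each of size $\lceil N/2\rceil$, contains a good cycle. The argument is the classical one of [Ruc92].

Janson's inequality [JLR00] bounds the probability that given subsets contain none by
$$\exp\Big(-c\min_IN^{|I|}p_1^{e_1(I)}p_2^{e_2(I)}\Big).$$
Here $I\subset\mathbb Z/\ell$ has at least two elements, and $e_a(I)$ counts the pairs $(t,t+a)$ inside $I$. As $\ell$ is odd, a proper subset has $e_1(I),e_2(I)\le|I|-1$, and so contributes at least $Nn^{\delta/2}$. The full set contributes $n^{\delta\ell+o(1)}\ge n^2$. A union bound over $e^{O(N)}$ choices proves the claim.

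Next, discard the endpoints of the heavy pairs involved in either of the following conflicts.

- Two vertex-disjoint heavy pairs $(x,y),(x',y')$ have $g_{xy'}+g_{x'y}\ge4z-\delta$. The expected number of such conflicts is at most $n^{4\nu-8z^2+2\delta+o(1)}=n^{0.8\nu+5.2\delta+o(1)}=o(N)$.
- A heavy pair $(x,y)$ and a vertex $j\in V\setminus\{x,y\}$ have $g_{xj}+g_{jy}-g_{jj}\ge3.1$. Since $3.1^2/6>1.6$, the expected number is at most $n^{2\nu-2z^2-0.6+o(1)}=o(N)$.

By the claim, we can greedily pick $\lceil n^\theta\rceil$ disjoint good cycles among the remaining vertices. Their product $\sigma_0$ is a function of $G$. If the construction fails, set $\sigma_0=\mathrm{id}$.

It remains to handle the vertices $j\notin V$. For $x$ moved by $\sigma_0$ and $y=\sigma_0x$, we have
$$W^{\rm id}_{xj}+W^{\rm id}_{jy}-W^{\rm id}_{jj}=\sum_k\big(A_{xk}B_{jk}+A_{jk}B_{yk}-A_{jk}B_{jk}\big).\tag{10}$$
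By (2), the terms with $k\in V\cup\{j\}$ total $o(L)$ w.h.p., uniformly over all $x,y\in V$ and $j\notin V$.

Condition on $A_\circ,H_\circ$. W.h.p. the rows of $A_\circ$ and $B_\circ$ have norms $(1+o(1))\sqrt n$. The remaining terms of (10) then form a bounded form with mean $-(\mu+o(1))L$ and variance at most $(3+o(1))n$. Their sum exceeds $(3.1-\mu)L$ with probability at most $n^{-1.6}$. So w.h.p. this happens for at most $n^{\theta-0.55}$ of the cycles.

Delete those cycles and call the result $\sigma$. It is not the identity and has $\Theta(n^\theta)$ errors. On $\mathcal A$, the deletion changes each entry of the field by $O(n^{0.45}\log n)=o(L)$. By Lemma 12, $W^\sigma=W^{\rm id}+o(L)$ entrywise.

### 4.3 Checking all transpositions

Up to an error $o(1)$, the ratio $\Gamma^\sigma_{ij}/L$ is bounded as follows.

- **Both vertices are fixed.** For the identity, $\Gamma_{ij}$ has mean $-(2\mu+o(1))L$ and variance $(4+o(1))n$. Since $\mu^2/2>2$, (2) gives a bound $-c$ for all pairs.
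- **Exactly one vertex is moved.** By (9), the second conflict rule and the control of (10), the bound is $3.1-\mu-2z<0$.
- **Both are moved and $j\ne\sigma^{\pm1}i$.** The first conflict rule gives the bound $-\delta$.
- **Both are moved and $j=\sigma i$.** The cycle is good, so the bound is $-z+(\mu-b)-4z<0$.

By (1), $\sigma$ is a local minimum. This proves Theorem 4. ∎

**Remark.** We do not treat the critical cases, nor existence at distances $d=n^{1-o(1)}=o(n)$. It would also be interesting to allow moves that permute up to $k$ vertices. We expect the analogue of the threshold 12 to decrease to 4 as $k\to\infty$.

## A. Additional proofs

### A.1 Proof of Lemma 8

We may assume that $\varepsilon$ is small. The sum $\sum_{i\in U}h_i=Q(I_U\Pi,\Pi)$ has nonnegative mean and variance at most $8\varepsilon n^2$. Part (i) follows from (2) and a union bound over at most $2^nn!$ pairs $(\sigma,U)$.

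For (ii), fix $\sigma$ and a set $U$ with $|U|\ge\varepsilon n$. By Lemma 6, each $\Xi_{ij}$ has nonnegative mean and variance in $[2n,4n+O(1)]$. Tilt by $e^{t\Xi_{ij}}$, with $t=(2-\varepsilon)L/\operatorname{Var}\Xi_{ij}$. By Lemma 7(ii), $\bar\Xi_{ij}$ is then within $C\sqrt n$ of $(2-\varepsilon)L$ with probability at least $1/2$. Undoing the tilt,
$$\mathbb P\big(\Xi_{ij}\ge2(1-\varepsilon)L+\sqrt n\big)\ge n^{-(1-\varepsilon/2)^2-o(1)}.$$

Define $\Phi\ge0$ by
$$\Phi^2=\sum_{i<j,\ i,j\in U}\min\big\{(\Xi_{ij}-2(1-\varepsilon)L)_+,\ \sqrt n\big\}^2.$$
On the set $\{\|A\|_{\rm op},\|B\|_{\rm op}\le3\sqrt n\}$, this is a $C\sqrt n$-Lipschitz function of $\xi$. Extend it to a function $\tilde\Phi$ on the whole space, with the same Lipschitz constant and values in $[0,n^{3/2}]$.

The tail bound above gives $\mathbb E\tilde\Phi^2\ge n^{2+\varepsilon/2}$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\tilde\Phi=O(n)$. Hence $\mathbb E\tilde\Phi\ge\frac12n^{1+\varepsilon/4}$. Gaussian concentration yields $\mathbb P(\Phi=0,\mathcal A)\le\exp(-cn^{1+\varepsilon/2})$, which allows a union bound over all $(\sigma,U)$.

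So w.h.p., for every $\sigma$, every set of at least $\varepsilon n$ vertices contains a pair with $\Xi_{ij}>2(1-\varepsilon)L$. By (1), a local minimum then has fewer than $\varepsilon n$ vertices with $h_i\le(1-2\varepsilon)L$. By (i), any subset of these vertices has total $h_i$ at least $-5\sqrt\varepsilon\,nL$. Renaming $\varepsilon$ proves (ii). ∎

### A.2 Proof of Lemma 12

Let $D,d,P$ refer to $\sigma_0$, and let $\Delta=W^{\sigma_0}-W^{\rm id}=A(P-I_D)B$.

Suppose first that $i\in V$ or $j\in V$. Condition on $A_\circ,H_\circ$, which determine $\sigma_0$ and whose entries are $O(\sqrt{\log n})$ w.h.p. Then $\Delta_{ij}$ is a bounded form in the $V\times V$ entries, with mean $O(\rho d)$ and variance $O(d\log n)$. By Lemma 7(i), w.h.p. all these entries are $O(\rho d+\sqrt d\log^2n)=o(L)$.

The $V^c\times V^c$ block of $\Delta$ is $M=A_\circ^T(P-I_D)B_\circ$. W.h.p. $\|M\|_F=O(n\sqrt d)$. Also $|\operatorname{tr}M|=O(dL)$, because all entries of $A_\circ B_\circ^T$ are $O(L)$.

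Multiplying $A_\circ$ and $H_\circ$ on the right by the same orthogonal matrix preserves their law and leaves $G$ unchanged. So $M$ has the same law as $\Omega^TM\Omega$, where $\Omega$ is an independent Haar orthogonal matrix.

Let $a,a'$ be two columns of $\Omega$. Write $a$ as a normalized Gaussian vector and apply Lemma 7(i). With probability $1-O(n^{-3})$,
$$|a^TMa|\le\frac Cn\big(|\operatorname{tr}M|+\|M\|_F\log n\big),\qquad\|M^Ta\|\le C\tau\|M\|_F.$$
Given $a$, the vector $a'$ is uniform on the unit sphere of $a^\perp$. So $|a^TMa'|\le C\tau\|M^Ta\|$ with the same probability. Hence w.h.p. all entries of $M$ are $O(dL/n+\sqrt d\log n)=o(L)$. ∎

### A.3 Proof of Corollary 5

In the second case of Theorem 3, $\kappa\le5/8$. In the third case with $\gamma\ge1$, we have $\frac1{1+\alpha}\le r\le1$, so $\kappa\le3/4$. Thus for $\gamma\ge1$, the condition $\kappa<1$ is equivalent to $m^2<10(2-q)$. For fixed $\gamma$, this reads $q<q_\gamma$.

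We have $q_{10}=1$, and $m_c(0,\theta)$ decreases from $\sqrt{12}$ to $\sqrt{10}$ on $[\frac56,1]$. Parts (i) and (ii) now follow from Theorems 2, 3 and 4.

For (iii), the Cauchy–Schwarz inequality gives $m_c^2\le12(1+\alpha)$. So Theorem 2 excludes $2\le d\le\alpha_0n$ for some $\alpha_0=\alpha_0(\varepsilon)>0$. For larger $d$, we have $m_c^2=10(2-q)+o(1)$. Since $\gamma q_\gamma^2=10(2-q_\gamma)$, Theorem 2 excludes $q\ge(1+\varepsilon')q_\gamma$ for any fixed $\varepsilon'>0$. For small $\varepsilon'$, Theorem 3 provides local minima with $\lfloor(1-\varepsilon')q_\gamma n\rfloor$ correct vertices.

Finally, let $d^E\in[d(n-2)/2,\,dn]$ be the number of edges moved by $\sigma$. The bounded form $T(\mathrm{id})-T(\sigma)$ has mean $\rho d^E$ and variance at most $2(1+\rho^2)d^E$. By (2) and a union bound, w.h.p. it is within $\sqrt{4.4(1+\rho^2)\,d\,d^E\log n}$ of its mean for every $\sigma$. For $\gamma\ge12$ and large $n$, this is less than $0.9\rho d^E$. Therefore
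$$\rho dn/21\le T(\mathrm{id})-T(\sigma)\le2\rho dn\qquad\text{for all }\sigma.$$
An improving sequence started with at most $n/1000$ errors thus never has more than $0.042\,n$ errors. Since $1-q_\gamma\ge1-q_{12}>0.06$, the only local minimum it can reach is $\pi^*$. ∎
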